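# Asymmetry Tolerance of Policy Iteration in Monotone Large-Population LQG Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral reinforcement learning computes the mean field gain of a linear quadratic Gaussian (LQG) game by a policy iteration whose convergence theory requires a symmetric Riccati equation. The iteration keeps the correct fixed point without symmetry, and this paper determines how much asymmetry it tolerates when the plant is unknown. We consider a scalar coupling in the dynamics and a strictly monotone cost coupling of asymmetry $\sigma$. In state dimension $n$, local convergence holds for all such games up to the threshold $\sigma=(\ln 2)/(2n)+O(n^{-2})$, and not beyond it. Relaxation restores local convergence, but the largest step that is safe for all plants decreases exponentially in $n$. We find this step up to a factor independent of $n$. With one input, sufficiently small steps converge from every stabilizing gain. With twelve inputs, the small-step limit can oscillate forever. Finally, with exact data and a rank condition, a data-driven iteration with two gains converges from every stabilizing gain for any number of inputs, with a quadratic final rate.

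**Index Terms.** Mean field game, nonsymmetric Riccati equation, policy iteration, integral reinforcement learning.

## I. Introduction

Mean field game theory [2], [3] provides approximate Nash equilibria for large populations. In the infinite horizon LQG case, the equilibrium is determined by two algebraic Riccati equations (AREs) [4]. The first is the standard equation of a single agent. The second gives the mean field gain and is in general nonsymmetric.

When the dynamics are unknown, integral reinforcement learning (IRL) carries out Kleinman's policy iteration [5] on measured trajectories [6], [7]. Xu, Chen, Wang and Shen [1] applied it to the second ARE by pairing the error trajectory of two agents with the average trajectory of the population. They take both coupling matrices to be scalar, and turn to model identification otherwise. Zhu and Gao [8] allow network couplings, but assume a symmetric ARE and leave directed networks for future work.

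Gradient methods have been analyzed under a contraction condition on the mean field map [9], and they yield approximate equilibria for asymmetric interactions [10]. In general LQ games they may fail to converge [11]. Thömmes et al. [12] give local criteria in terms of the game Hessian for vanishing steps, and observe limit cycles numerically. For nonsymmetric AREs with known coefficients, Newton's method is classical, and its standard convergence theory uses entrywise sign conditions [13].

This paper starts from the observation that the iteration of [1, Sec. IV] can be run unchanged with a nonsymmetric coupling. It is then no longer Newton's method, but the equilibrium gain is still its only stabilizing fixed point. We ask whether it still finds that gain. Since a data-driven method does not know the plant, we seek guarantees that hold for all plants. For a scalar dynamic coupling and a strictly monotone cost coupling, the results are as follows.

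1) The largest step that ensures local convergence for all games of order $n\ge2$ and asymmetry at most $\sigma$ lies between $2q^{-n}/\sqrt{1+\sigma^2}$ and $q^{3/2}$ times this number, where $q=(\sigma+\sqrt{1+\sigma^2})^2$. The unrelaxed iteration therefore tolerates asymmetry $(\ln2)/(2n)+O(n^{-2})$. The main tool is a Harnack inequality for rational functions of bounded degree.

2) With one input, small steps give global linear convergence for every $\sigma$. An exact rotating solution shows that this statement is false with twelve inputs.

3) Under a rank condition, the trajectory pairing of [1] also determines a second gain. Using both gains and an explicit step rule gives global and eventually quadratic convergence.

In contrast to [1] and [8], no symmetry is assumed. In contrast to [12], the local guarantee covers finite steps and can be checked from the cost weights alone.

Sec. II formulates the problem. Secs. III and IV treat local and global convergence. Sec. V gives the data-driven algorithm, Sec. VI gives examples, and Sec. VII concludes.

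**Notation:** $X^\dagger$ is the conjugate transpose, $X_s=(X+X^\dagger)/2$ and $X_a=X-X_s$. The norm $\|\cdot\|$ is Euclidean or spectral. $\overline{\mathbb C}_+$ is the closed right half-plane together with $\infty$.

## II. Problem Formulation

As in [1], agent $i$ has dynamics and cost
$$dx_i=(Ax_i+Gx_{(N)}+Bu_i)\,dt+D\,dw_i,$$
$$J_i=\mathbb E\int_0^\infty e^{-\rho t}\big(\|x_i-\Gamma x_{(N)}\|_Q^2+\|u_i\|_R^2\big)\,dt,$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $x_{(N)}$ is the average of the $N$ states. After rescaling the input, we may take $R=I$. Throughout, $G=\alpha I$, while $\Gamma$ is a full matrix. Put
$$\bar A=A+\tfrac{\alpha-\rho}{2}I,\qquad M=Q(I-\Gamma),\qquad A_K=\bar A-BK,$$
and let $\mathcal S$ be the set of stabilizing gains, that is, those $K$ for which $A_K$ is Hurwitz. The mean field ARE is
$$\mathcal R(P):=P\bar A+\bar A^TP-PBB^TP+M=0,\tag{1}$$
with associated matrix
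$$\mathcal H=\begin{bmatrix}\bar A&-BB^T\\-M&-\bar A^T\end{bmatrix}.$$

The following conditions are assumed throughout.

- **(A1)** The pair $(\bar A,B)$ is stabilizable.
- **(A2)** $M_s>0$.

Condition (A2) is strict displacement monotonicity of the state cost; see [14]. The *asymmetry* of the game is $\|M_s^{-1/2}M_aM_s^{-1/2}\|$. It is the least $\sigma$ such that $|\operatorname{Im}x^\dagger Mx|\le\sigma\operatorname{Re}x^\dagger Mx$ for all $x\in\mathbb C^n$.

The next result is a standard consequence of positivity; compare [15]. Appendix A gives a short proof.

**Proposition 2.1.** *The matrix $\mathcal H$ has no eigenvalue on the imaginary axis. Equation (1) has a unique solution $P^*$ with $K^*:=B^TP^*\in\mathcal S$. This solution is continuous in $M$, and $L^*:=B^T(P^*)^T\in\mathcal S$.*

The block matrix used in [1] is $\mathcal H+\frac\alpha2I$. Whenever the splitting condition of [1] holds, both matrices select the $n$ leftmost eigenvalues, so $K^*$ is the equilibrium gain $K_2^*$ of [1]. For $\alpha=0$, that condition follows from (A1) and (A2).

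For $K\in\mathcal S$, let $P_K$ be the unique, possibly nonsymmetric, solution of
$$P_KA_K+A_K^TP_K+K^TK+M=0.\tag{2}$$
We study the iteration
$$K^{k+1}=K^k-\tau F(K^k),\qquad F(K)=K-B^TP_K.\tag{3}$$
For $\tau=1$ this is the iteration of [1, Sec. IV]. For all $P$ and $K$, expansion gives
$$PA_K+A_K^TP+K^TK+M=\mathcal R(P)+(K-B^TP^T)^T(K-B^TP).\tag{4}$$
Hence $K^*$ is the only fixed point of (3) in $\mathcal S$.

**Problem 1.** Determine the asymmetries and steps for which (3) converges to $K^*$, whatever the unknown plant may be.

## III. Local Convergence and the Safe Step

The solution has three steps. We express the iteration through one transfer matrix, bound its gain by its phase, and construct plants that nearly attain the bound.

### A. System transformation

Put $A_*=A_{K^*}$ and $\Theta=K^*-L^*$, and define
$$\psi(s)=I-\Theta(sI-A_*)^{-1}B.$$

**Lemma 3.1.** *Let $K\in\mathcal S$ and $E=K-K^*$. Then $F(K)=C-B^TY$, where*
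$$C=E-\int_0^\infty(\Theta e^{A_*t}B)^TEe^{A_Kt}\,dt,\qquad YA_K+A_K^TY+E^TC=0.\tag{5}$$
*The spectrum of $F'(K^*)$ is the union of the spectra of $\psi(-\lambda)$ over the eigenvalues $\lambda$ of $A_*$.*

*Proof.* By (2) and (4), the matrix $\Delta=P_K-P^*$ satisfies
$$\Delta A_K+A_K^T\Delta+(E+\Theta)^TE=0.$$
Let $Y_0=\int_0^\infty e^{A_*^Tt}\Theta^TEe^{A_Kt}dt$. Then $Y_0A_K+A_*^TY_0+\Theta^TE=0$ and $C=E-B^TY_0$. Since $A_K=A_*-BE$, the matrix $Y=\Delta-Y_0$ satisfies (5), and $F(K)=E-B^T\Delta=C-B^TY$.

As $Y=O(\|E\|^2)$, the derivative $F'(K^*)E$ is the expression for $C$ with $A_K$ replaced by $A_*$. In a basis that triangularizes $A_*$, this operator is block triangular on the columns of $E$. Its diagonal blocks are $\psi(-\lambda)^T$. ∎

**Lemma 3.2.** *Suppose the asymmetry is at most $\sigma$, and let $v\in\mathbb C^m$ be a unit vector. Then $g=v^\dagger\psi v$ satisfies*
$$g(\infty)=1,\qquad \operatorname{Re}g>0,\qquad|\operatorname{Im}g|\le\sigma\operatorname{Re}g\quad\text{on }\overline{\mathbb C}_+.\tag{6}$$

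*Proof.* Let $X=(i\omega I-A_*)^{-1}B$ and $U=I-K^*X$. Equation (2) at $K^*$ gives
$$X^\dagger\big((K^*)^TK^*+M\big)X=X^\dagger(L^*)^T+K^*X.$$
It follows that
$$\psi(i\omega)^\dagger=U^\dagger U+X^\dagger MX.$$
The vectors $Uv$ and $Xv$ cannot both vanish. Thus (6) holds on the imaginary axis and at infinity. The maximum principle extends it to the half-plane. ∎

### B. A gain bound for rational functions

For $\sigma>0$, write $q=q(\sigma)=(\sigma+\sqrt{1+\sigma^2})^2$.

**Lemma 3.3.** *Let $g$ be a complex rational function of degree at most $n$ that has no pole in $\overline{\mathbb C}_+$ and satisfies (6). Then $q^{-n}\le|g|\le q^n$ on $\overline{\mathbb C}_+$.*

*Proof.* We may assume $g=g_1/g_2$, where $g_1,g_2$ are monic of degree $d$, $1\le d\le n$, with all roots in the open left half-plane. Fix $\omega_0\in\mathbb R$. For real $\omega$, put
$$\varphi(\omega)=g_1(i\omega+i\omega_0)\,\overline{g_2(i\omega+i\omega_0)}=a(\omega)+ib(\omega).$$
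This is a monic polynomial of degree $2d$. The real polynomials $a,b$ satisfy $a>0$ and $|b|\le\sigma a$ on $\mathbb R$, and $\deg b<2d$. The roots of $\varphi$ that come from $g_1$ lie in the upper half-plane, and the others lie in the lower half-plane.

For $u$ in the strip $|\operatorname{Im}u|<\pi/2$, consider the monic polynomial
$$\varphi_u=a+i\sigma^{-1}b\sinh u.$$
A real root would force $\sinh u$ to be purely imaginary with modulus at least one, which does not happen in the strip. Hence $\varphi_u$ has $d$ roots in each half-plane. Summing principal logarithms over its roots $\zeta$, define
$$h(u)=\sum_{\operatorname{Im}\zeta>0}\operatorname{Log}\zeta-\sum_{\operatorname{Im}\zeta<0}\operatorname{Log}\zeta .$$
This function is holomorphic by the residue theorem, and $0<\operatorname{Im}h<2\pi d$. Since $\varphi_0$ is real, $\operatorname{Re}h(0)=0$. At $u_0=\operatorname{arsinh}\sigma$ we have $\varphi_{u_0}=\varphi$, so $\operatorname{Re}h(u_0)=\ln|g(i\omega_0)|$.

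The function $f(w)=\exp\big(h(\operatorname{Log}w)/(2d)\big)$ maps the right half-plane into the upper half-plane. The Schwarz–Pick lemma gives $|f'(w)|\le\operatorname{Im}f(w)/\operatorname{Re}w$. Therefore $|h'(u)|\le2d$ for real $u$, and
$$\big|\ln|g(i\omega_0)|\big|\le2du_0=d\ln q.$$
The maximum principle, applied to $g$ and $1/g$, completes the proof. ∎

**Remark 3.1.** The closest inequality known to us is Dolzhenko's bound $\int|f'|\le2\pi n\sup|f|$ for rational functions on a line; see [16]. It requires a bound on the modulus, whereas Lemma 3.3 uses only the phase.

### C. The safe step

Let $\mathcal G(n,\sigma)$ be the class of games satisfying (A1) and (A2) with state dimension $n$, any number of inputs, and asymmetry at most $\sigma$. Put
$$\bar\tau(n,\sigma)=\frac{2q^{-n}}{\sqrt{1+\sigma^2}}.$$

**Theorem 3.1.** *Let $n\ge2$ and $\sigma>0$.*

1) *If $0<\tau<\bar\tau(n,\sigma)$, then $K^*$ is a locally exponentially stable fixed point of (3) for every game in $\mathcal G(n,\sigma)$.*

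2) *If $\tau>q^{3/2}\bar\tau(n,\sigma)$, then $K^*$ is unstable for some game in $\mathcal G(n,\sigma)$ with $m=1$, $G=0$ and $Q=I$.*

*Proof.* 1) By Lemma 3.1, each eigenvalue $\mu$ of $F'(K^*)$ equals $v^\dagger\psi(-\lambda)v$ for a unit vector $v$ and an eigenvalue $\lambda$ of $A_*$. Lemmas 3.2 and 3.3 give
$$|\mu|\le q^n,\qquad \operatorname{Re}\mu\ge\frac{|\mu|}{\sqrt{1+\sigma^2}}>0.$$
Hence $\tau<2\operatorname{Re}\mu/|\mu|^2$, which is equivalent to $|1-\tau\mu|<1$.

2) Let $\bar A$ be the upper shift matrix and $B$ the last unit vector. Then $(sI-\bar A)^{-1}B=s^{-n}v(s)$, where $v(s)=(1,s,\dots,s^{n-1})^T$. Index the coordinates by $j=0,\dots,n-1$, and let $c,d$ have entries $\cos(j\pi/2)$ and $\sin(j\pi/2)$. For $0<\eta<1$, put $\sigma'=\eta\sigma$, $q'=q(\sigma')$, and
$$M_0=(1-\eta)I+\eta(cc^T+dd^T)+\sigma'(cd^T-dc^T).$$
This matrix satisfies (A2). Its asymmetry is at most $\sigma$, because
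$$|\operatorname{Im}x^\dagger M_0x|\le\sigma'\big(|c^Tx|^2+|d^Tx|^2\big).$$
Its diagonal, superdiagonal and subdiagonal entries are $1$, $\sigma'$ and $-\sigma'$.

For $\epsilon>0$, put $r_j=\epsilon^{n-1-j}$, $\vartheta_n=1$ and $\vartheta_j=r_j\vartheta_{j+1}$. Take $M=T_\epsilon M_0T_\epsilon$, where $T_\epsilon=\operatorname{diag}(\vartheta_0,\dots,\vartheta_{n-1})$, and $\Gamma=I-M$. Congruence preserves (A2) and the asymmetry.

Let $\chi_K$ and $\chi_L$ be the characteristic polynomials of $A_{K^*}$ and $A_{L^*}$. Since $A_{L^*}=A_*+B\Theta$, we have $\psi=\chi_L/\chi_K$. Computing $\det(sI-\mathcal H)$ by a Schur complement and by the triangular form in Appendix A gives
$$\chi_L(-s)\chi_K(s)=(-s^2)^n+v(-s)^TMv(s)=:\phi(s).$$

As $\epsilon\to0$, the ratio $\vartheta_lr_j^l/(\vartheta_jr_j^j)$ equals one for $l\in\{j,j+1\}$ and tends to zero for the other $l\in\{0,\dots,n\}$. Consequently, locally uniformly in $w$,
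$$\frac{\phi(r_jw)}{(\vartheta_jr_j^j)^2}\longrightarrow\begin{cases}(-w^2)^j(1+2\sigma'w-w^2),&j\le n-2,\\ (-w^2)^{n-1}(1-w^2),&j=n-1.\end{cases}$$
The nonzero roots of these limits are real and simple. By Hurwitz's theorem, for small $\epsilon$ the $2n$ roots of $\phi$ are real numbers $-p_j<0<z_j$ with
$$p_j/r_j\to(q')^{-1/2},\qquad z_j/r_j\to(q')^{1/2}\qquad(j\le n-2),$$
and $p_{n-1},z_{n-1}\to1$. The numbers $-p_j$ are the eigenvalues of $A_*$. Thus $F'(K^*)$ has the eigenvalue
$$\psi(p_0)=\prod_j\frac{p_0+z_j}{p_0+p_j}\longrightarrow\frac{1+q'}2(q')^{n-2}=\sqrt{1+(\sigma')^2}\,(q')^{n-3/2}.$$
For $\eta$ near one and $\epsilon$ small, $1-\tau\psi(p_0)<-1$. Hence $K^*$ is unstable. ∎

**Corollary 3.1.** *Let $\sigma_n$ be the supremum of those $\sigma$ for which the unrelaxed iteration ($\tau=1$) is locally exponentially stable throughout $\mathcal G(n,\sigma)$. Then*
$$\sigma_n=\frac{\ln2}{2n}+O(n^{-2}).$$

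*Proof.* Put $u=\operatorname{arsinh}\sigma$. By Theorem 3.1, stability holds throughout the class if $e^{2nu}\cosh u<2$, and fails for some game if $e^{(2n-3)u}\cosh u>2$. Both thresholds have the stated expansion. ∎

**Remark 3.2.** In the construction, $\psi(p_{n-1})\to1$. For fixed $\sigma$, the ratio of two eigenvalues of $F'(K^*)$ is therefore exponential in $n$. Even a constant step tuned to this plant cannot keep the spectral radius of $I-\tau F'(K^*)$ more than exponentially little below one.

## IV. Global Convergence: A Special Case and Its Limit

The unrelaxed iteration can leave $\mathcal S$ at arbitrarily small asymmetry (Sec. VI). With one input, relaxation prevents this at every asymmetry.

**Theorem 4.1.** *Let $m=1$, and let $\mathcal K\subset\mathcal S$ be compact. There are $\tau_0,c,c'>0$, depending on the game and on $\mathcal K$, such that for all $K^0\in\mathcal K$ and $0<\tau\le\tau_0$, the iterates (3) remain in $\mathcal S$ and*
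$$\|K^k-K^*\|\le c'e^{-c\tau k}.\tag{7}$$

The proof is in Appendix B. It uses the fact that scalar transfer functions commute, and the restriction on $m$ cannot simply be removed.

**Theorem 4.2.** *There is a game with $m=12$, $G=0$ and $Q=I$, satisfying (A1) and (A2), for which $\dot K=-F(K)$ has a solution that stays in a compact subset of $\mathcal S$ at a constant positive distance from $K^*$. For this game, the conclusion of Theorem 4.1 is false.*

The proof is in Appendix C.

## V. A Data-Driven Algorithm with Two Gains

Following [1], let $(\tilde x,\tilde u)$ be the expected difference of the states and inputs of two agents. Let $(\bar x,\bar u)$ be the expected population averages. Then
$$\dot{\tilde x}=A\tilde x+B\tilde u,\qquad\dot{\bar x}=(A+G)\bar x+B\bar u.$$
These signals are assumed to be known exactly on windows $[t_j,t_j+T]$, $1\le j\le l$.

**Assumption 5.1.** The $l$ vectors $\int_{t_j}^{t_j+T}e^{-\rho t}(\tilde x\otimes\bar x,\ \tilde u\otimes\bar x,\ \tilde x\otimes\bar u)\,dt$ span $\mathbb R^{n^2+2mn}$.

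Given $K,L\in\mathcal S$, consider the following linear equations in $(\hat P,\hat K,\hat L)$, one for each window:
$$\Big[e^{-\rho t}\tilde x^T\hat P\bar x\Big]_{t_j}^{t_j+T}=\int_{t_j}^{t_j+T}e^{-\rho t}\Big[(\tilde u+L\tilde x)^T\hat K\bar x+(\hat L\tilde x)^T(\bar u+K\bar x)-\tilde x^T(L^TK+M)\bar x\Big]dt.\tag{8}$$

**Lemma 5.1.** *Under Assumption 5.1, the unique solution of (8) is given by*
$$\hat PA_K+A_L^T\hat P+L^TK+M=0,\qquad\hat K=B^T\hat P,\qquad\hat L=B^T\hat P^T.\tag{9}$$

*Proof.* The left side of (8) minus the right side is the integral of $e^{-\rho t}$ times
$$\tilde x^T(\hat P\bar A+\bar A^T\hat P-L^T\hat K-\hat L^TK+L^TK+M)\bar x+\tilde u^T(B^T\hat P-\hat K)\bar x+\tilde x^T(\hat PB-\hat L^T)\bar u .$$
By Assumption 5.1, all these integrals vanish exactly when the three coefficient matrices vanish. This is (9). It has a unique solution because $A_K$ and $A_L$ are Hurwitz. ∎

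The choice $L=K$ implements (3) from data and discards $\hat L$. Keeping $\hat L$ gives the Newton direction. The residual recursion below is the one used for line searches by Benner and Byers [18]. Our step rule makes every iterate the stabilizing solution of a monotone ARE.

**Algorithm 1.** The input is any $K\in\mathcal S$. Let $\beta$ be the least eigenvalue of $M_s$.

1. Solve (8) with $L=K$. Set
$$P^0=\hat P_s,\qquad K^0=L^0=\tfrac12(\hat K+\hat L),\qquad \mathcal R_0=M_a-(K-K^0)^T(K-K^0).$$
2. Solve (8) with $(K^k,L^k)$. Set $\Xi_k=(\hat L-L^k)^T(\hat K-K^k)$ and
$$\tau_k=\min\Big\{1,\ \frac{\min(\beta,\|\mathcal R_k\|)}{2\|\Xi_k\|}\Big\},$$
with $\tau_k=1$ if $\Xi_k=0$.
3. Set
$$(P^{k+1},K^{k+1},L^{k+1})=(1-\tau_k)(P^k,K^k,L^k)+\tau_k(\hat P,\hat K,\hat L),$$
$$\mathcal R_{k+1}=(1-\tau_k)\mathcal R_k-\tau_k^2\Xi_k,$$
and return to step 2.

**Theorem 5.1.** *Under Assumption 5.1, for any $m$ and any asymmetry, Algorithm 1 satisfies $K^k,L^k\in\mathcal S$ for all $k$, and $P^k\to P^*$. Eventually $\tau_k=1$ and the convergence is quadratic.*

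*Proof.* By Lemma 5.1, $K^k=B^TP^k$ and $L^k=B^T(P^k)^T$ as long as the algorithm is defined. The matrix $P^0>0$ solves (2) with $M_s$ in place of $M$. Hence (4) gives $\mathcal R(P^0)=\mathcal R_0$, and $M-\mathcal R_0\ge\beta I$. Applying (4) at $K^0$ then gives $P^0A_{K^0}+A_{K^0}^TP^0<0$, so $K^0\in\mathcal S$.

Suppose that $\mathcal R(P^k)=\mathcal R_k$, that $K^k\in\mathcal S$, and that $(M-\mathcal R_k)_s\ge\beta I/2$. Then $P^k$ is the stabilizing solution of the ARE with weight $M-\mathcal R_k$. Proposition 2.1 gives $L^k\in\mathcal S$. By (9), $\delta_k=\hat P-P^k$ satisfies
$$\delta_kA_{K^k}+A_{L^k}^T\delta_k=-\mathcal R_k.\tag{10}$$
For $0\le\tau\le\tau_k$, put $P(\tau)=P^k+\tau\delta_k$. Then $\mathcal R(P(\tau))=(1-\tau)\mathcal R_k-\tau^2\Xi_k$, and the step rule yields
$$\|\mathcal R(P(\tau))\|\le(1-\tfrac\tau2)\|\mathcal R_k\|,\qquad\big(M-\mathcal R(P(\tau))\big)_s\ge\tfrac\beta2I .$$
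The eigenvalues of $\bar A-BB^TP(\tau)$ are eigenvalues of the matrix $\mathcal H$ formed with the weight $M-\mathcal R(P(\tau))$. By Proposition 2.1 they cannot reach the imaginary axis. Thus $K^{k+1}\in\mathcal S$, which closes the induction.

The weights $M-\mathcal R_k$ lie in a compact set on which (A2) holds. By Proposition 2.1, the operators in (10) therefore have uniformly bounded inverses. Hence $\delta_k=O(\|\mathcal R_k\|)$ and $\Xi_k=O(\|\mathcal R_k\|^2)$.

It follows that $\tau_k$ is bounded below, $\mathcal R_k\to0$ geometrically, and $P^k\to P^*$. For large $k$ we have $\tau_k=1$ and $\mathcal R_{k+1}=O(\|\mathcal R_k\|^2)$. Summing the increments gives $P^k-P^*=O(\|\mathcal R_k\|)$. Since also $\mathcal R_k=O(\|P^k-P^*\|)$, the convergence is quadratic. ∎

## VI. Numerical Examples

### A. Example I

Consider
$$\bar A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad M=\begin{bmatrix}64&a\\-a&5\end{bmatrix},\quad a>0.$$
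A gain $K=(k_1,k_2)$ is stabilizing exactly when $k_1,k_2>0$. Solving (2) gives
$$B^TP_K=\Big(p-\frac a{k_2},\ \frac{2p+k_2^2+5}{2k_2}\Big),\qquad p=\frac{k_1^2+64}{2k_1}.$$
One unrelaxed step sends $(8,a/10)$ to a gain with first entry $-2$. Stability is therefore lost however small $a$ is.

For $a=30$, we have $K^*=(4,5)$, $L^*=(16,5)$, and
$$\psi(s)=\frac{s^2+5s+16}{(s+1)(s+4)}.$$
Lemma 3.1 gives the eigenvalues $\psi(1)=2.2$ and $\psi(4)=1.3$. Direct differentiation of $K\mapsto B^TP_K$ gives the Jacobian $\begin{bmatrix}-1.5&1.2\\-0.3&0\end{bmatrix}$, whose eigenvalues are indeed $1-2.2$ and $1-1.3$. The unrelaxed iteration is unstable, and every step $0<\tau<10/11$ is locally stable.

### B. Example II

The table evaluates the bounds of Theorem 3.1 at $\sigma=0.1$.

| $n$ | Stable for all games if $\tau$ is below | Unstable for some game if $\tau$ is above |
|---|---|---|
| 3 | 1.093 | 1.476 |
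| 5 | 0.733 | 0.990 |
| 20 | 0.0366 | 0.0496 |
| 50 | $9.18\times10^{-5}$ | $1.24\times10^{-4}$ |

At ten percent asymmetry, the unrelaxed iteration is locally stable for every plant of order three, but not for every plant of order five.

## VII. Conclusion

For LQG games with a scalar dynamic coupling and a strictly monotone cost coupling, policy iteration with one gain tolerates asymmetry $(\ln2)/(2n)+O(n^{-2})$ uniformly over plants. At a fixed asymmetry, the uniformly safe step is exponentially small in $n$. Small steps converge globally with one input, while their limit flow need not converge with twelve. Retaining the second gain gives global and eventually quadratic convergence from exact, sufficiently rich data. We have not determined whether Theorem 4.1 holds for $2\le m\le11$, and we have not treated nonscalar $G$ or sampling errors.

## Appendix

### A. Proof of Proposition 2.1

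Along a complex solution $(x,p)$ of the linear system with matrix $\mathcal H$,
$$\tfrac d{dt}\operatorname{Re}x^\dagger p=-x^\dagger M_sx-\|B^Tp\|^2 .$$
Suppose the solution is bounded for $t\ge0$ and the right side vanishes identically. Then $x=0$ and $\dot p=-A_K^Tp$ for any $K\in\mathcal S$, so $p=0$. This applies to an eigensolution with an imaginary eigenvalue, and to a decaying solution with $x(0)=0$. Thus $\mathcal H$ has no imaginary eigenvalue, and its stable subspace projects injectively to the $x$ coordinates.

The same holds for the weights $M_s+zM_a$, $0\le z\le1$. At $z=0$ the spectrum is symmetric about the imaginary axis, so the stable subspace has dimension $n$ throughout. It is therefore the graph of a real matrix $P^*$. This gives existence, uniqueness and continuity. The substitution $p\mapsto p-P^*x$ makes $\mathcal H$ block triangular, with diagonal blocks $A_{K^*}$ and $-A_{L^*}^T$. Hence $L^*\in\mathcal S$. ∎

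### B. Proof of Theorem 4.1

The vector field $F$ is compared with the gradient of an auxiliary regulator cost, to which we apply the gradient dominance argument of [17]. For $K\in\mathcal S$ and $E=K-K^*$, define $X,\Sigma_K,Z$ and $V$ by
$$XA_K+A_K^TX+E^TE=0,\qquad A_K\Sigma_K+\Sigma_KA_K^T+I=0,$$
$$Z=E-B^TX,\qquad V(K)=\operatorname{tr}X=E\Sigma_KE^T=\int_0^\infty\|Ee^{A_Kt}\|^2dt .$$

*i) Sublevel sets are compact in $\mathcal S$.* We have $\Sigma_K\ge I/(2\|A_K\|)$, so $V\ge\|E\|^2/(2\|A_K\|)$. Thus sublevel sets are bounded. Next,
$$e^{A_Kt}=e^{A_*t}-\int_0^te^{A_*(t-r)}BEe^{A_Kr}dr,$$
and Young's inequality bounds $\operatorname{tr}\Sigma_K$ by a constant times $1+V$. Every eigenvalue $\lambda$ of $A_K$ satisfies $-2\operatorname{Re}\lambda\ge1/\|\Sigma_K\|$. Hence the limit points of a sublevel set lie in $\mathcal S$.

*ii) Gradient dominance.* Differentiating the equation for $X$ gives $V'(K)\delta=2\delta\Sigma_KZ^T$. The same equation can be written as
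$$XA_*+A_*^TX+Z^TZ-XBB^TX=0 .$$
It follows that $V\le Z\Sigma_{K^*}Z^T$.

*iii) Descent.* Since $m=1$, the function $d(t)=\Theta e^{A_*t}B$ is scalar. In (5) we therefore have
$$C=E\psi(-A_K),\qquad\psi(-A_K)=I-\int_0^\infty d(t)e^{A_Kt}dt.$$
The last matrix commutes with $A_K$. Thus $Y=X\psi(-A_K)$ and
$$F(K)=Z\psi(-A_K).$$
For $t\ge0$, Parseval's identity gives
$$Ze^{A_Kt}\Sigma_KZ^T=\frac1{2\pi}\int_{\mathbb R}e^{i\omega t}\|Z(i\omega I-A_K)^{-1}\|^2d\omega .$$
Consequently,
$$V'(K)F(K)=\frac1\pi\int_{\mathbb R}\operatorname{Re}\psi(-i\omega)\,\|Z(i\omega I-A_K)^{-1}\|^2d\omega\ge2c_0Z\Sigma_KZ^T,$$
where $c_0=\inf_\omega\operatorname{Re}\psi(i\omega)$ is positive by Lemma 3.2.

Choose a sublevel set containing $\mathcal K$. On a compact neighborhood of it in $\mathcal S$, the Hessian of $V$ is bounded, $\Sigma_K\ge c_1I$, and $\|F\|\le c_2\|Z\|$. For all sufficiently small $\tau$, uniformly on the sublevel set, Taylor's formula and ii) give
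$$V(K-\tau F(K))\le V(K)-\tau c_0c_1\|Z\|^2\le(1-2c\tau)V(K)$$
for some $c>0$. The sublevel set is therefore invariant, and $V\ge c_1\|E\|^2$ gives (7). ∎

### C. Proof of Theorem 4.2

We construct a complex game with six inputs, reading every transpose in (1)–(5) as $\dagger$. Replacing each complex entry by its real $2\times2$ representation preserves these equations, Hurwitz stability and (A2). It gives a real game with twelve inputs.

Call a scalar rational function $c$ *admissible* if it has no pole in $\overline{\mathbb C}_+$, has positive real part there, and satisfies $c(s)=1+O(s^{-2})$ at infinity.

**Lemma C.1.** *Let $\lambda_1\ne\lambda_2$ have positive real parts. If the Pick matrix $\big[(\bar\gamma_a+\gamma_b)/(\bar\lambda_a+\lambda_b)\big]_{a,b=1}^2$ is positive definite, then some admissible $c$ satisfies $c(\lambda_a)=\gamma_a$ for $a=1,2$.*

*Proof.* The value pairs of admissible functions form a convex subset of $\mathbb C^2$, which contains the interior of its closure. The pairs with positive definite Pick matrix form an open set. It therefore suffices to approximate each such pair.

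By Pick's theorem, there is a rational interpolant $c_0$ that maps $\overline{\mathbb C}_+$ into a compact subset of the open right half-plane. The values of $(1+s)^{-\epsilon}$ lie within $\pi\epsilon/2$ of $[0,1]$. For small $\epsilon$, the function
$$1+(c_0(s)-1)(1+s)^{-\epsilon}$$
therefore has real part bounded below by a positive constant. Its value at $\lambda_a$ tends to $\gamma_a$ as $\epsilon\to0$.

Finally, $(1+s)^{-\epsilon}$ is continuous on $\overline{\mathbb C}_+$, holomorphic inside, and zero at infinity. It is thus a uniform limit of functions $p\big(\frac{1-s}{1+s}\big)(1+s/r)^{-2}$, with $p$ a polynomial and $r>0$. Substituting these gives admissible approximations. ∎

*i) A matrix identity.* Put $b=2+i$ and
$$H=\begin{bmatrix}1+3i&b\\b&1-3i\end{bmatrix},\quad O=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad W=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad J(w)=\begin{bmatrix}0&w\\\bar w&0\end{bmatrix}.$$
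The eigenvalues $\lambda_{1,2}=1\pm\sqrt{-6+4i}$ of $H$ are distinct. Their real parts $1\pm(\sqrt{13}-3)^{1/2}$ are positive. Hence $\mathcal L(Y)=YH+H^\dagger Y$ is invertible. Multiplication gives $\mathcal L(W)=J(6+6i)$.

For real $\nu,y_1,y_2,e_1,e_2$, put
$$\Upsilon=\operatorname{diag}(\nu+iy_1,\nu+iy_2),\qquad E_0=\begin{bmatrix}ie_1&b\\b&ie_2\end{bmatrix},\qquad \hat Y=\Upsilon E_0+i(OE_0-E_0O),$$
and consider the Hermitian equation
$$\hat Y_s-\nu\mathcal L^{-1}(E_0^\dagger E_0)=W.\tag{11}$$
At $\nu=0$, the diagonal entries of the left side are $-y_1e_1$ and $-y_2e_2$. Its $(1,2)$ entry is $\frac i2[(y_1+2)b-(y_2-2)\bar b]$. Thus (11) holds at $(y_1,y_2,e_1,e_2)=(-1,3,2,-2/3)$. The Jacobian in these four variables is nonsingular, since $y_1y_2\ne0$ and $b,\bar b$ are independent over $\mathbb R$. By the implicit function theorem, (11) has a solution with $\nu>0$. Fix one.

Let $w_\pm=\frac32(1+i)\pm\delta$, with $\delta>0$ so small that $\mathcal L^{-1}(J(w_\pm))>0$. Let $(a_j,w_j)$, $3\le j\le6$, run through $\{1,2\}\times\{w_+,w_-\}$. Define the rows $f_j=(a_j,\ iw_j/a_j)$. Then
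$$f_j^\dagger f_j=\begin{bmatrix}a_j^2&iw_j\\-i\bar w_j&|w_j|^2/a_j^2\end{bmatrix},\qquad(if_j^\dagger f_jO)_s=J(w_j),\qquad\sum_jw_j=6+6i.$$
The four matrices $f_j^\dagger f_j$ span the Hermitian $2\times2$ matrices over $\mathbb R$. Indeed, their differences at equal $w_j$ span the diagonal matrices because $|w_+|\ne|w_-|$, and $w_+,w_-$ are independent over $\mathbb R$.

By (11), the matrix $\mathcal L(\hat Y)-E_0^\dagger\Upsilon E_0-i\sum_jf_j^\dagger f_jO$ is skew-Hermitian. Hence there are real $\kappa_j$ such that
$$\mathcal L(\hat Y)=E_0^\dagger\Upsilon E_0+\sum_{j=3}^6f_j^\dagger g_j,\qquad g_j=if_j(O-\kappa_jI).\tag{12}$$

*ii) Interpolation.* For $j=1,2$, Lemma C.1 with $\gamma_1=\gamma_2=\nu+iy_j$ gives an admissible $c_j$ with $c_j(H)=(\nu+iy_j)I$.

For $j\ge3$, put $W_j=\mathcal L^{-1}(J(w_j))>0$, and choose eigenvectors $v_r$ with $Hv_r=\lambda_rv_r$. From $f_j^\dagger g_j+g_j^\dagger f_j=2\mathcal L(W_j)$ we get, for $r,l\in\{1,2\}$,
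$$\overline{f_jv_r}\,g_jv_l+\overline{g_jv_r}\,f_jv_l=2(\bar\lambda_r+\lambda_l)\,v_r^\dagger W_jv_l .$$
Taking $r=l$ shows that $f_jv_r\ne0$. The Pick matrix of the values $\gamma_r=g_jv_r/(f_jv_r)$ is then congruent to $2W_j$. Lemma C.1 gives an admissible $c_j$ with $f_jc_j(H)=g_j$.

*iii) The game.* Let $\psi(s)=\operatorname{diag}\big(\overline{c_j(\bar s)}\big)_{j=1}^6$. Choose a realization $\psi(s)=I-\Theta_1(sI-A_1)^{-1}B_1$ with $A_1$ Hurwitz. By appending stable unobservable states, we may assume that $B_1$ has full column rank. Set
$$A_*=\begin{bmatrix}E_0-H&0\\0&A_1\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\B_1\end{bmatrix},\qquad B_0=[I_2\ \ 0],\qquad\Theta=[0\ \ \Theta_1].$$
The matrix $E_0-H$ is diagonal with real parts $-1$, so $A_*$ is Hurwitz. Also $\Theta B=0$, because $\psi=I+O(s^{-2})$.

We use the strict Kalman–Yakubovich–Popov lemma [19]. It states that if $A_*$ is Hurwitz and $\psi(i\omega)_s>0$ for all $\omega\in\mathbb R\cup\{\infty\}$, then some Hermitian $P_1$ satisfies
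$$2\operatorname{Re}x^\dagger P_1(A_*x+Bu)<\operatorname{Re}u^\dagger(u-\Theta x)\quad\text{for all }(x,u)\ne0 .$$
The complex form follows from the real form by averaging over multiplication by $i$. Put $K^*=B^\dagger P_1+\Theta/2$. Taking $u=K^*x$ gives
$$P_1A_*+A_*^\dagger P_1+(K^*)^\dagger K^*<0 .\tag{13}$$
Let $P_2$ be the skew-Hermitian part of $B(B^\dagger B)^{-1}\Theta$. Since $\Theta B=0$, we have $2B^\dagger P_2=\Theta$. Define
$$P^*=P_1+P_2,\qquad\bar A=A_*+BK^*,\qquad M=-P^*A_*-A_*^\dagger P^*-(K^*)^\dagger K^*,$$
and take $G=0$, $Q=I$, $\Gamma=I-M$. Condition (A1) is clear, and (13) is (A2). We have $B^\dagger P^*=K^*$ and $K^*-B^\dagger(P^*)^\dagger=\Theta$. By (4), $P^*$ is the stabilizing solution of (1). Thus $\psi$ is the transfer matrix of Sec. III for this game.

*iv) The rotating solution.* Let $\hat E$ be obtained by stacking $E_0,f_3,\dots,f_6$, and $\hat C$ by stacking $\Upsilon E_0,g_3,\dots,g_6$. Put $\Lambda=\operatorname{diag}(1,-1,\kappa_3,\dots,\kappa_6)$ and
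$$K(t)=K^*+\big[e^{i\Lambda t}\hat Ee^{-iOt}\ \ \ 0\big].$$
The matrix $A_{K(t)}$ is block lower triangular, with diagonal blocks $-e^{iOt}He^{-iOt}$ and $A_1$. Its spectrum is constant and stable. Hence $K(t)$ stays in a compact subset of $\mathcal S$, and $\|K(t)-K^*\|=\|\hat E\|>0$.

Since $\psi$ is diagonal, row $j$ of $C$ in (5) is row $j$ of $E$ multiplied by $c_j(-A_K)$. By ii) and (12), the matrices in (5) are therefore
$$C=\big[e^{i\Lambda t}\hat Ce^{-iOt}\ \ \ 0\big],\qquad Y=\operatorname{diag}\big(e^{iOt}\hat Ye^{-iOt},\,0\big).$$
The definitions of $\hat Y$ and $g_j$ give $\hat C-B_0^\dagger\hat Y=-i(\Lambda\hat E-\hat EO)$. Since $B_0^\dagger e^{iOt}=e^{i\Lambda t}B_0^\dagger$, Lemma 3.1 yields
$$F(K(t))=-\dot K(t).$$

Finally, (3) is Euler's method for this differential equation. With $K^0=K(0)$, we have $K^{\lfloor t/\tau\rfloor}\to K(t)$ as $\tau\to0$ for each fixed $t$. Estimate (7) would then give $\|K(t)-K^*\|\le c'e^{-ct}$ for all $t\ge0$, a contradiction. ∎
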